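\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\RO}{\mathbf{RO}}
\newcommand{\Fopt}{F^{\mathrm{opt}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Clm}{\mathrm{Clm}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CM}{\mathrm{CM}}

\title{Exact Lipschitz Constants in Robust Linear and Linear Semi-Infinite Optimization}
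\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the optimal value of a robust linear or linear semi-infinite problem responds to Hausdorff perturbations of its uncertainty sets. Chan and Mar bounded the change by an explicit multiple of the distance to the nominal sets. We determine the smallest possible constant, both in their inequality and in the stronger inequality that compares two perturbed problems, on every ball up to an explicit critical radius. The formulas involve only the nominal data, and they allow uncertain costs, deterministic convex constraints and structured perturbations. We also compute the Lipschitz and calmness moduli in closed form. For bounded data and a non-zero cost, we show that the radius is maximal, that our hypotheses are necessary, and that the two constants blow up at the critical radius with worst-case orders exactly one and three.
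\end{abstract}

\section{Introduction}

In Robust Optimization (RO), a decision must be feasible for all data in a prescribed \emph{uncertainty set}. That set is estimated or chosen by the modeler, so one wants to know how much the optimal value depends on it. \citet{CM} gave a quantitative answer for robust linear problems and robust Linear Semi-Infinite Optimization (LSIO) problems. Assuming the strong Slater condition, a non-empty bounded optimal solution set, and right-hand sides that are bounded below, they proved that
\begin{equation}\label{eq:intro}
|\nu(\bV)-\nu(\bU)|\le L_{\CM}(\epsilon)\,\dd(\bV,\bU)\qquad\text{whenever }\dd(\bV,\bU)<\epsilon<\epsilon_{\CM}.
\end{equation}
Here $\nu$ is the optimal value, $\bU$ is the nominal family of uncertainty sets, $\dd$ is the constraint-wise Hausdorff distance, and $L_{\CM}(\epsilon)$ and $\epsilon_{\CM}$ are explicit. Our subject is the best constant and the best radius in such an estimate.

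Two distinctions help to place the results. First, \eqref{eq:intro} is a \emph{one-point} estimate, because one of the two problems is always the nominal one. A \emph{two-point} estimate compares any two problems in the ball. Second, a \emph{constant} is valid on a ball of given radius, whereas a \emph{modulus} is the limit of the best constants as the radius tends to zero. The one-point and two-point moduli are called the calmness modulus and the Lipschitz modulus. A modulus alone gives no bound for a perturbation of a given size.

Several constants are available as upper bounds. The constant in \eqref{eq:intro} comes from the LSIO estimate of \citet{CLPTa}. Earlier, \citet{Ren} bounded the change in the optimal value of a conic linear program in terms of its distances to primal and dual infeasibility. Neither result identifies the best constant for a given problem.

Exact formulas have mostly concerned moduli. For finite linear programs, \citet{G18,G19} studied the calmness and Lipschitz moduli of the optimal value, restricted to its domain, when the cost and right-hand sides vary and the coefficient matrix is fixed. Their formulas are exact when the optimal solution set is bounded. For Hausdorff perturbations of all coefficients, \citet{BCLP} computed the Lipschitz modulus of the feasible set mapping. \citet{Pang} and \citet{Hla} studied the first-order change in the optimal value when exact data are inflated to small sets. More generally, directional derivatives of the optimal value are given by classical min-max formulas over primal and dual solutions (see \citet[Section 4.3]{BS}).

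To our knowledge, the best two-point constant on a ball has not been determined when the coefficient vectors vary, even for finite linear programs. In this paper we determine it for robust LSIO problems. We need only the first two hypotheses of \citet{CM}, who remark without proof that the third can be removed from their theorem. Our contributions, stated here in their setting, are as follows.

\begin{enumerate}
\item \textbf{The best constants on every ball} (Theorems \ref{thm:main}, \ref{thm:euclid} and \ref{thm:onepoint}). We compute the best two-point and one-point constants for every radius $\epsilon$ up to an explicit $\epsilon^*\ge\epsilon_{\CM}$. For bounded coefficient vectors, the two-point constant is the supremum of
\[
(\lambda_1+\dots+\lambda_k)\sqrt{1+\|x\|^2}
\]
over an explicit set of points $x\in\R^n$ and multipliers on $k\le n$ constraints. It never exceeds $L_{\CM}(\epsilon)$, and it can be smaller by an arbitrarily large factor. Theorem \ref{thm:main} also gives the best two-point constant for ordinary linear programs and LSIO problems under perturbation of all data.

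\item \textbf{Closed forms for the moduli} (Theorem \ref{thm:moduli}). The Lipschitz modulus pairs the largest multiplier with the largest optimal solution. The calmness modulus pairs the largest of one with the smallest of the other. Under the Slater condition, this extends the formulas of \citet{G18,G19} for bounded solution sets to perturbed coefficient vectors, infinitely many constraints and set-valued data.

\item \textbf{The maximal radius and the rate of blow-up} (Theorems \ref{thm:radius} and \ref{thm:growth}). For bounded data and a non-zero cost, every ball of radius greater than $\epsilon^*$ contains a problem with infinite value, and our two hypotheses are necessary. The one-point and two-point constants are $O((\epsilon^*-\epsilon)^{-1})$ and $O((\epsilon^*-\epsilon)^{-3})$. A single linear program in two variables attains both orders.
\end{enumerate}

Section \ref{sec:prelim} fixes the model and states the results that we quote. Section \ref{sec:cert} introduces the critical radius and the certificates that appear in the main formula. Section \ref{sec:main} computes the best constants, Section \ref{sec:moduli} treats the limit $\epsilon\to0$, and Section \ref{sec:critical} treats the limit $\epsilon\to\epsilon^*$. The Appendix proves the comparison with \eqref{eq:intro} and lists the notation.

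\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, the Euclidean distance from a point to a set is $\dist$, and $\BB$ is the closed unit ball of $\R^{n+1}$. For $x\in\R^n$ put $\omega(x):=\sqrt{1+\|x\|^2}$. The recession cone of a closed convex set $X$ is $X^\infty$. For $v\in\R$ put $v_\pm:=\max\{\pm v,0\}$.

We identify $u=(a,b)\in\R^{n}\times\R$ with an affine function, and write
\[
u(x):=b-\langle a,x\rangle,\qquad u^\infty(h):=-\langle a,h\rangle .
\]
The constraint $\langle a,x\rangle\ge b$ then reads $u(x)\le0$. The vector $e:=(0_n,1)$ is the constant function $1$.

\subsection{Robust Optimization}

Let $X\subseteq\R^n$ be non-empty, closed and convex. It represents the constraints that are never perturbed. Let $I$ be an arbitrary non-empty index set with $0\notin I$, and write $J_0:=J\cup\{0\}$ for $J\subseteq I$. A \emph{family} $\bV=(V_\alpha)_{\alpha\in I_0}$ consists of non-empty compact convex sets $V_\alpha\subseteq\R^{n+1}$, which need not be uniformly bounded. Put
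\[
g^{\bV}_\alpha(x):=\max_{u\in V_\alpha}u(x),\qquad g^{\bV}(x):=\sup_{\alpha\in I}g^{\bV}_\alpha(x).
\]
The robust problem $\RO(\bV)$ is
\begin{equation}\label{eq:RO}
\begin{aligned}
\inf_{x\in X}\quad & g_0^{\bV}(x)\\
\text{subject to}\quad & \langle a,x\rangle\ge b,\qquad \forall (a,b)\in V_\alpha,\ \forall\alpha\in I.
\end{aligned}
\end{equation}
A cost vector that ranges over a set $C$ corresponds to $V_0=(-C)\times\{0\}$. The optimal value is $\nu(\bV)$, equal to $+\infty$ for an infeasible problem, and the optimal solution set is $\Fopt(\bV)$. The \emph{strong Slater condition} holds if $g^{\bV}(x)<0$ for some $x\in X$.

Throughout, $\bU$ is a fixed nominal family. We drop the superscript $\bU$ from $g_\alpha^{\bU}$ and $g^{\bU}$, and put $g_\alpha^\infty(h):=\max_{u\in U_\alpha}u^\infty(h)$. The \emph{coefficient vectors} are the vectors $a$ with $(a,b)\in\bigcup_{\alpha\in I}U_\alpha$ for some $b$.

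\subsection{Distance metrics and best constants}

Perturbations of $U_\alpha$ are measured by a \emph{shape} $B_\alpha\subseteq\R^{n+1}$, a non-empty compact convex set with $B_\alpha=-B_\alpha$. We assume throughout that, for some $\kappa\ge1$,
\begin{equation}\label{eq:shape}
B_\alpha\subseteq\kappa\BB\quad(\alpha\in I_0),\qquad e/\kappa\in B_\alpha\quad(\alpha\in I).
\end{equation}
Thus the right-hand side of each uncertain constraint may move. The shapes may have empty interior, so any entries of the cost or of the coefficient vectors can be frozen. Define the extended metric
\[
\dd(\bV,\bW):=\inf\{t\ge0 : V_\alpha\subseteq W_\alpha+tB_\alpha\text{ and }W_\alpha\subseteq V_\alpha+tB_\alpha,\ \forall\alpha\in I_0\}.
\]
By compactness, the infimum is attained when it is finite. Put
\[
w_\alpha(x):=\max_{p\in B_\alpha}p(x),\qquad w_\alpha^\infty(h):=\max_{p\in B_\alpha}p^\infty(h),
\]
and choose $p^x_\alpha\in B_\alpha$ with $p_\alpha^x(x)=w_\alpha(x)$. The definitions give, for families at finite distance,
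\begin{equation}\label{eq:support}
|g^{\bV}_\alpha(x)-g^{\bW}_\alpha(x)|\le\dd(\bV,\bW)\,w_\alpha(x),\qquad 0\le w_\alpha(x)\le\kappa\omega(x)\qquad(\alpha\in I_0),
\end{equation}
and
\begin{equation}\label{eq:rhs}
w_\alpha(x)\ge1/\kappa,\qquad w_\alpha(x)\,e\in\kappa^2\omega(x)B_\alpha\qquad(\alpha\in I).
\end{equation}

The setting of \citet{CM}, which we call the \emph{Euclidean setting}, is
\[
X=\R^n,\qquad U_0=\{(-c,0)\},\qquad B_0=\{0\},\qquad B_\alpha=\BB\quad(\alpha\in I).
\]
There the cost $c$ is fixed, $w_0=0$, $w_\alpha=\omega$ for $\alpha\in I$, and $\dd(\bV,\bW)$ is the supremum of the Hausdorff distances between $V_\alpha$ and $W_\alpha$. Ordinary LSIO problems are the families of singletons.

\begin{definition}[Best constants]
Let $\mathcal N_\epsilon:=\{\bV:\dd(\bV,\bU)<\epsilon\}$, and suppose that $\nu$ is finite on $\mathcal N_\epsilon$. Define
\[
\Lip(\epsilon):=\sup_{\substack{\bV,\bW\in\mathcal N_\epsilon\\ \bV\ne\bW}}\frac{|\nu(\bV)-\nu(\bW)|}{\dd(\bV,\bW)},\qquad
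\Clm(\epsilon):=\sup_{\substack{\bV\in\mathcal N_\epsilon\\ \bV\ne\bU}}\frac{|\nu(\bV)-\nu(\bU)|}{\dd(\bV,\bU)}.
\]
Their limits as $\epsilon\downarrow0$ are the moduli $\mathrm{lip}\,\nu(\bU)$ and $\mathrm{clm}\,\nu(\bU)$.
\end{definition}

\subsection{Important Theorems}

Beyond elementary convex analysis, our main proofs use only the following theorem of the alternative.

\begin{theorem}[Affine case of Theorem 21.3 from \citet{Roc}]\label{thm:alt}
Let $\mathcal F$ be a set of affine functions on $\R^n$ such that no non-zero $h\in X^\infty$ has $f^\infty(h)\le0$ for all $f\in\mathcal F$. Suppose that no $x\in X$ has $f(x)\le0$ for all $f\in\mathcal F$. Then there are $f_1,\dots,f_k\in\mathcal F$ and $\lambda_1,\dots,\lambda_k>0$, with $k\le n+1$, such that $\sum_i\lambda_if_i>0$ on $X$.
\end{theorem}

The next theorem is used only for comparison. In the Euclidean setting, suppose that $g(x)\le-\rho<0$ for some $x$. Let $\widetilde\bU$ be the LSIO problem with cost $c$, indexed by the pairs $(\alpha,u)\in I\times\R^{n+1}$, whose constraint is $u$ if $u\in U_\alpha$ and $(0_n,-\rho)$ otherwise. Let $E$ be its set of constraints, and put
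\[
H:=\conv(E)+\{-se:s\ge0\},\qquad Z^-:=\conv(\{a:(a,b)\in E\}\cup\{-c\}).
\]
Let $r_1:=\dist(0,H)$, let $r_2$ be the radius of the largest open ball about $0$ in $Z^-$, and let $\epsilon_{\CM}:=\min\{r_1,r_2\}$. Under the hypotheses below, $\epsilon_{\CM}$ is the distance from $\widetilde\bU$ to the boundary of the set of solvable problems (\citet[Theorem 2]{CLPTb}).

\begin{theorem}[Theorem 5.2 from \citet{CM} and Theorem 4.3 from \citet{CLPTa}]\label{thm:CM}
Suppose in addition that $\Fopt(\bU)$ is non-empty and bounded and that the right-hand sides are bounded below. Let $0<\epsilon<\epsilon_{\CM}$, and let $L_{\CM}(\epsilon)$ be the constant in Definition 4.2 of \citet{CM}. Then $\Clm(\epsilon)\le L_{\CM}(\epsilon)$. Moreover, $L_{\CM}(\epsilon)$ is a two-point constant for the LSIO problems within distance $\epsilon$ of $\widetilde\bU$.
\end{theorem}

When $\nu(\bU)\ge0$, that definition directly gives
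\begin{equation}\label{eq:CMlower}
L_{\CM}(\epsilon)\ge\frac{\|c\|}{r_1}\,(1+q)\sqrt{1+q^2},\qquad q:=\nu(\bU)/r_2 .
\end{equation}

\section{Critical radius and certificates}\label{sec:cert}

\subsection{The critical radius}

The following radii are versions, for our metric, of the distances to primal and dual infeasibility of \citet{Ren}.

\begin{definition}[Critical radius]
Put $\epsilon^*:=\min\{\epsilon_p,\epsilon_d\}$, where
\begin{align*}
\epsilon_p&:=\sup_{x\in X}\ \inf_{\alpha\in I}\ \frac{-g_\alpha(x)}{w_\alpha(x)},\\
\epsilon_d&:=\inf\{t\ge0:\exists h\in X^\infty,\ \|h\|=1,\ g_\alpha^\infty(h)\le t\,w_\alpha^\infty(h)\ \ \forall\alpha\in I_0\},
\end{align*}
and $\inf\varnothing=+\infty$.
\end{definition}

\begin{lemma}[Uniform bounds on a ball]\label{lem:bounds}
Let $0\le t<\epsilon^*$. There are $x^0\in X$, $\rho>0$ and $\gamma\in\R$ such that:
\begin{enumerate}
\item $g_\alpha(x^0)+tw_\alpha(x^0)\le-\rho$ for all $\alpha\in I$, and $g_0(x^0)+tw_0(x^0)=\gamma$.
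\item The set
\[
Z:=\{x\in X: g_\alpha(x)\le tw_\alpha(x)\ \forall\alpha\in I,\ \ g_0(x)-tw_0(x)\le\gamma+1\}
\]
is non-empty and compact. We put $m:=\min_Z(g_0-tw_0)$.
\item If $\dd(\bV,\bU)\le t$, then $\varnothing\ne\Fopt(\bV)\subseteq Z$ and $m\le\nu(\bV)\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item Choose $t'\in(t,\epsilon_p)$ and $x^0\in X$ with $g_\alpha(x^0)\le-t'w_\alpha(x^0)$ for all $\alpha\in I$. By \eqref{eq:rhs}, we may take $\rho:=(t'-t)/\kappa$.
\item The set $Z$ is closed and contains $x^0$. Suppose that $x_k\in Z$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to h$. Then $h\in X^\infty$. Dividing each inequality that defines $Z$ by $\|x_k\|$ and passing to the limit gives $g_\alpha^\infty(h)\le tw_\alpha^\infty(h)$ for all $\alpha\in I_0$. This contradicts $t<\epsilon_d$.
\item By \eqref{eq:support}, the feasible points of $\RO(\bV)$ with cost at most $\gamma$ form a closed subset of $Z$ that contains $x^0$. The cost is continuous, and it is at least $m$ on $Z$.\qedhere
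\end{enumerate}
\end{proof}

\begin{lemma}[Positivity of the critical radius]\label{lem:positive}
We have $\epsilon^*>0$ if and only if $\RO(\bU)$ satisfies the strong Slater condition and $\Fopt(\bU)$ is non-empty and bounded.
\end{lemma}

\begin{proof}
If $\epsilon^*>0$, apply Lemma \ref{lem:bounds} with $t=0$. Conversely, the strong Slater condition and $w_\alpha\le\kappa\omega$ give $\epsilon_p>0$. If $\epsilon_d=0$, compactness of the unit sphere gives a unit vector $h\in X^\infty$ with $g_\alpha^\infty(h)\le0$ for all $\alpha\in I_0$. Then $x+sh$ is optimal for every optimal $x$ and every $s\ge0$, which contradicts boundedness.
\end{proof}

\subsection{Certificates}

A certificate records a nearly optimal primal-dual pair of some problem within distance $t$ of $\bU$, without specifying that problem.

\begin{definition}[Certificate]\label{def:cert}
Let $t,\eta\ge0$. A \emph{$(t,\eta)$-certificate} consists of a point $x\in X$, a level $v_0\in\R$, a set $J\subseteq I$ with $|J|\le n$, multipliers $\lambda_\alpha>0$ for $\alpha\in J$, and vectors $u_\alpha\in U_\alpha+tB_\alpha$ for $\alpha\in J_0$. With the conventions $\lambda_0:=1$ and $v_\alpha:=0$ for $\alpha\in I$, these must satisfy
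\begin{align}
g_\alpha(x)-tw_\alpha(x)&\le v_\alpha &&\forall\alpha\in I_0,\tag{C1}\label{C1}\\
u_\alpha(x)&\le v_\alpha&&\forall\alpha\in J_0,\tag{C2}\label{C2}\\
\textstyle\sum_{\alpha\in J_0}\lambda_\alpha u_\alpha(y)&\ge v_0-\eta&&\forall y\in X.\tag{C3}\label{C3}
\end{align}
The \emph{weight} of the certificate is $\Theta:=\sum_{\alpha\in J_0}\lambda_\alpha w_\alpha(x)$. Let $K(t,\eta)$ be the supremum of the weights of all $(t,\eta)$-certificates. It is non-decreasing in both arguments, and we put
\[
K(t):=\lim_{\eta\downarrow0}K(t,\eta).
\]
\end{definition}

The gap $\eta$ is present because a semi-infinite problem need not have finitely supported optimal multipliers. Theorem \ref{thm:euclid} removes it in the Euclidean setting with bounded coefficient vectors.

\begin{lemma}[Existence and boundedness of certificates]\label{lem:cert}
Let $0\le t<\epsilon^*$, and let $Z$ be as in Lemma \ref{lem:bounds}.
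\begin{enumerate}
\item If $\dd(\bV,\bU)\le t$ and $\eta>0$, there is a $(t,\eta)$-certificate with level $\nu(\bV)$ and with $u_\alpha\in V_\alpha$ for all $\alpha\in J_0$.
\item There is $R<\infty$ such that $\omega\le R$ on $Z$ and every $(t,1)$-certificate has $x\in Z$ and $\sum_{\alpha\in J_0}\lambda_\alpha\le R$.
\end{enumerate}
In particular, $0\le K(t)\le\kappa R^2$.
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item Let $\mathcal F$ consist of the functions $u-\nu(\bV)+\eta$ for $u\in V_0$, and the functions $u\in V_\alpha$ for $\alpha\in I$. They are not all non-positive at any point of $X$. If $h\in X^\infty$ has $f^\infty(h)\le0$ for all $f\in\mathcal F$, then $g_\alpha^\infty(h)\le tw_\alpha^\infty(h)$ for all $\alpha\in I_0$, so $h=0$. Theorem \ref{thm:alt} therefore gives a positive combination of at most $n+1$ members of $\mathcal F$ that is positive on $X$.

Evaluating it at a point $x\in\Fopt(\bV)$ shows that at least one member comes from $V_0$. Scale the combination so that the multipliers of the members from $V_0$ sum to $1$. Merge the members from each convex set $V_\alpha$ into their weighted average $u_\alpha$. This gives \eqref{C3} with $v_0=\nu(\bV)$ and $|J|\le n$. Conditions \eqref{C1} and \eqref{C2} hold at $x$ because $g_\alpha^{\bV}(x)\le v_\alpha$ for all $\alpha\in I_0$.

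\item Taking $y=x^0$ in \eqref{C3} gives $v_0-1\le\gamma-\rho\sum_{\alpha\in J}\lambda_\alpha$. Hence $v_0\le\gamma+1$, and \eqref{C1} gives first $x\in Z$ and then $v_0\ge m$. It follows that $\sum_{\alpha\in J}\lambda_\alpha\le(\gamma+1-m)/\rho$.\qedhere
\end{enumerate}
\end{proof}

\section{Best Lipschitz constants of the optimal value}\label{sec:main}

\subsection{Two-point constant: general case}

\begin{theorem}[Exact Lipschitz constant]\label{thm:main}
Let $\RO(\bU)$ be a problem of the form \eqref{eq:RO}, with shapes satisfying \eqref{eq:shape}. Suppose that:
\begin{enumerate}
\item the strong Slater condition holds,
\item $\Fopt(\bU)$ is non-empty and bounded.
\end{enumerate}
Then $\epsilon^*>0$. For every $0<\epsilon\le\epsilon^*$, the optimal value is finite on $\mathcal N_\epsilon$ and
\begin{equation}\label{eq:main}
\Lip(\epsilon)=\sup_{0\le t<\epsilon}K(t).
\end{equation}
This number is finite if $\epsilon<\epsilon^*$. If all $U_\alpha$ are polytopes, or all are singletons, it is also the best two-point constant among families of the same kind.
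\end{theorem}

\begin{proof}
Positivity of $\epsilon^*$, finiteness of $\nu$, and finiteness of $K(\epsilon)$ for $\epsilon<\epsilon^*$ follow from Lemmas \ref{lem:bounds}--\ref{lem:cert}. Steps 1--3 prove ``$\le$'' in \eqref{eq:main}. Steps 4--6 prove ``$\ge$'' by building two problems from a certificate. In the first, the right-hand sides are tightened, and the multipliers force the value up. In the second, the sets are translated just enough to make $x$ feasible again.

Fix $0\le t<t'<\epsilon$, and let $R$ be the constant of Lemma \ref{lem:cert} for $t$.

\begin{enumerate}
\item \emph{Bound the difference of two nearby values.} Let $\bV$ and $\bW$ lie within distance $t$ of $\bU$, labeled so that $\nu(\bV)\ge\nu(\bW)$. Suppose that $d:=\dd(\bV,\bW)$ satisfies $0<d\le1$ and $\kappa^2Rd\le t'-t$. Lemma \ref{lem:cert} with $\eta=d^2$ gives $J$, $\lambda_\alpha$ and $u_\alpha\in V_\alpha$ such that $\sum_{J_0}\lambda_\alpha\le R$ and
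\begin{equation}\label{eq:dualV}
\sum_{\alpha\in J_0}\lambda_\alpha u_\alpha(y)\ge\nu(\bV)-d^2\qquad\forall y\in X.
\end{equation}
Take $x\in\Fopt(\bW)\subseteq Z$ and put $\Theta:=\sum_{J_0}\lambda_\alpha w_\alpha(x)\le\kappa R^2$. By \eqref{eq:support},
\begin{equation}\label{eq:atx}
u_0(x)\le\nu(\bW)+dw_0(x),\qquad u_\alpha(x)\le dw_\alpha(x)\quad(\alpha\in J).
\end{equation}
Taking $y=x$ in \eqref{eq:dualV} yields $\nu(\bV)-\nu(\bW)\le d(\Theta+d)$.

\item \emph{Show that $\Theta$ is the weight of a certificate with a small gap.} Put
\[
v_0:=\nu(\bW)+dw_0(x),\qquad u_0':=u_0,\qquad u_\alpha':=u_\alpha-dw_\alpha(x)e\quad(\alpha\in J).
\]
By \eqref{eq:rhs} and the restriction on $d$, we have $u'_\alpha\in U_\alpha+t'B_\alpha$. Condition \eqref{C1} holds because $g_\alpha(x)-t'w_\alpha(x)\le g_\alpha^{\bW}(x)\le v_\alpha$. Condition \eqref{C2} is \eqref{eq:atx}. For $y\in X$,
\[
\sum_{\alpha\in J_0}\lambda_\alpha u'_\alpha(y)\ge\nu(\bV)-d^2-d(\Theta-w_0(x))\ge v_0-d^2-d\Theta .
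\]
We have thus obtained a $(t',Ad)$-certificate, where $A:=1+\kappa R^2$. By Step 1,
\begin{equation}\label{eq:local}
|\nu(\bV)-\nu(\bW)|\le d\,\bigl(K(t',Ad)+d\bigr).
\end{equation}

\item \emph{Join distant families by a segment.} Let $\bV$ and $\bW$ be any families within distance $t$ of $\bU$, and let $\Delta:=\dd(\bV,\bW)$. For $s\in[0,1]$ define the Minkowski combinations $V^s_\alpha:=(1-s)V_\alpha+sW_\alpha$. Since all the sets are convex, $\dd(\bV^s,\bU)\le t$ and $\dd(\bV^s,\bV^{s'})\le|s-s'|\Delta$. For large $N$, apply \eqref{eq:local} to consecutive members of $\bV^0,\bV^{1/N},\dots,\bV^1$ and add:
\[
|\nu(\bV)-\nu(\bW)|\le\Delta\,\bigl(K(t',A\Delta/N)+\Delta/N\bigr).
\]
The right-hand side tends to $\Delta K(t')$. Any two members of $\mathcal N_\epsilon$ lie within some distance $t<\epsilon$ of $\bU$, so ``$\le$'' follows.

\item \emph{Realize a certificate by a family.} Now take any $(t,\eta)$-certificate with $0<\eta\le1$, and let $\Theta$ be its weight. Define
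\[
Y_\alpha:=\begin{cases}
U_\alpha-tp_\alpha^x&\text{if }\alpha\notin J_0,\\
\{u_\alpha\}&\text{if }\alpha\in J_0\text{ and }U_\alpha\text{ is a singleton},\\
\conv\bigl((U_\alpha-tp_\alpha^x)\cup\{u_\alpha\}\bigr)&\text{otherwise}.
\end{cases}
\]
In each case $Y_\alpha\subseteq U_\alpha+tB_\alpha$ and $U_\alpha\subseteq Y_\alpha+tB_\alpha$, so $\dd(\bY,\bU)\le t$. By \eqref{C1} and \eqref{C2}, $g_\alpha^{\bY}(x)\le v_\alpha$ for all $\alpha\in I_0$.

\item \emph{Tighten, then translate.} Fix $s>0$ with $t+s(1+\kappa^2R)<\epsilon$. This choice does not depend on $\eta$ or on the certificate. Define
\[
V_0:=Y_0,\qquad V_\alpha:=Y_\alpha+sw_\alpha(x)e\quad(\alpha\in I),\qquad W_\alpha:=V_\alpha-sp_\alpha^x\quad(\alpha\in I_0).
\]
Then $\dd(\bV,\bW)\le s$, and $\dd(\bV,\bY)\le s\kappa^2R$ by \eqref{eq:rhs}. Hence $\bV,\bW\in\mathcal N_\epsilon$.

\item \emph{Compare the two values.} For $\alpha\in I$ we have $g_\alpha^{\bW}(x)=g_\alpha^{\bY}(x)\le0$. So $x$ is feasible for $\RO(\bW)$, and
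\[
\nu(\bW)\le v_0-sw_0(x).
\]
If $y$ is feasible for $\RO(\bV)$, then $u_\alpha(y)\le-sw_\alpha(x)$ for $\alpha\in J$. By \eqref{C3},
\[
g_0^{\bV}(y)\ge u_0(y)\ge v_0-\eta+s\sum_{\alpha\in J}\lambda_\alpha w_\alpha(x).
\]
Therefore $s\,\Lip(\epsilon)\ge\nu(\bV)-\nu(\bW)\ge s\Theta-\eta$. Taking the supremum over certificates gives $\Lip(\epsilon)\ge K(t,\eta)-\eta/s$. Letting $\eta\downarrow0$ gives $\Lip(\epsilon)\ge K(t)$, which proves ``$\ge$''.
\end{enumerate}
Steps 4 and 5 take polytopes to polytopes and singletons to singletons. This proves the last assertion.
\end{proof}

\begin{remark}
Condition \eqref{eq:shape} excludes an uncertain constraint whose right-hand side is frozen, as in the single-constraint model of \citet[Theorem 5.1]{CM}. Those perturbations form a subset of the Euclidean ones, so our constants remain valid for them. We do not claim that they are the smallest ones for that subset.
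\end{remark}

\subsection{Two-point constant: Euclidean setting}

\begin{theorem}[Formula without a gap]\label{thm:euclid}
In the Euclidean setting, suppose that the coefficient vectors are bounded and $0<\epsilon\le\epsilon^*$. Then $\Lip(\epsilon)$ is the value of
\begin{equation}\label{eq:euclid}
\begin{aligned}
\sup\quad&\sqrt{1+\|x\|^2}\ \sum_{\alpha\in J}\lambda_\alpha\\
\text{\rm subject to}\quad& g(x)<\epsilon\sqrt{1+\|x\|^2},\qquad \sum_{\alpha\in J}\lambda_\alpha a_\alpha=c,\\
&\dist\bigl((a_\alpha,\langle a_\alpha,x\rangle),U_\alpha\bigr)<\epsilon\qquad\forall\alpha\in J,
\end{aligned}
\end{equation}
where the variables are $x\in\R^n$, $J\subseteq I$ with $|J|\le n$, $\lambda_\alpha>0$ and $a_\alpha\in\R^n$.
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item \emph{The value is at most $\Lip(\epsilon)$.} Given a feasible point of \eqref{eq:euclid}, put $v_0:=\langle c,x\rangle$, $u_0:=(-c,0)$ and $u_\alpha:=(a_\alpha,\langle a_\alpha,x\rangle)$. Then $\sum_{J_0}\lambda_\alpha u_\alpha$ is the constant $v_0$. We obtain a $(t,0)$-certificate for some $t<\epsilon$, and its weight is the objective of \eqref{eq:euclid}.

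\item \emph{The value is at least $K(t)$ for each $t<\epsilon$.} Choose $(t,1/k)$-certificates whose weights tend to $K(t)$. After passing to a subsequence, they all use the same number of constraints. Denote their points by $x_k$, their indices by $\alpha_{k,i}$, their multipliers by $\lambda_{k,i}$ and their vectors by $u_{k,i}=(a_{k,i},b_{k,i})$. By Lemma \ref{lem:cert} and the boundedness assumption, we may assume that $x_k\to x$, $\lambda_{k,i}\to\lambda_i$ and $a_{k,i}\to a_i$. Then $\omega(x)\sum_i\lambda_i=K(t)$, and \eqref{C1} gives $g(x)\le t\omega(x)$.

An affine function that is bounded below on $\R^n$ is constant. So \eqref{C3} gives $\sum_i\lambda_{k,i}a_{k,i}=c$, and hence $\sum_i\lambda_ia_i=c$. By \eqref{C2} and \eqref{C3} at $y=x_k$, we have $-1/k\le\lambda_{k,i}u_{k,i}(x_k)\le0$. Thus $u_{k,i}\to(a_i,\langle a_i,x\rangle)$ whenever $\lambda_i>0$. Discard the other indices $i$, and fix $k$ so large that each remaining limit is at distance less than $\epsilon-t$ from $u_{k,i}$. With the indices $\alpha_{k,i}$, the limits form a feasible point of \eqref{eq:euclid} with objective $K(t)$.\qedhere
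\end{enumerate}
\end{proof}

For a single uncertainty set $U$ and $c\ne0$, problem \eqref{eq:euclid} has only $n+1$ variables:
\[
\Lip(\epsilon)=\sup\Bigl\{\lambda\,\omega(x):\lambda>0,\ g(x)<\epsilon\,\omega(x),\ \dist\bigl(\lambda^{-1}(c,\langle c,x\rangle),U\bigr)<\epsilon\Bigr\}.
\]

\begin{proposition}[Comparison with Theorem \ref{thm:CM}]\label{prop:compare}
Under the hypotheses of Theorem \ref{thm:CM}, we have $\epsilon_{\CM}\le\epsilon^*$, and $\Clm(\epsilon)\le\Lip(\epsilon)\le L_{\CM}(\epsilon)$ for $0<\epsilon<\epsilon_{\CM}$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

\begin{example}[The gain is unbounded]
Minimize $x\in\R$ subject to $x\ge b$, where $b\ge1$. Here $U=\{(1,b)\}$ and $\epsilon_p=\epsilon_d=1$. For $\epsilon<1$, Theorem \ref{thm:euclid} gives
\[
\Lip(\epsilon)=\sup_{\|(a',b')-(1,b)\|<\epsilon}\frac{\|(a',b')\|}{(a')^2}\le\frac{\sqrt{1+b^2}+\epsilon}{(1-\epsilon)^2}.
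\]
For every choice of $\rho$ we have $r_1\le1$ and $r_2=1$, so \eqref{eq:CMlower} gives $L_{\CM}(\epsilon)\ge(1+b)\sqrt{1+b^2}$. The ratio of the two constants grows at least linearly in $b$.
\end{example}

\subsection{One-point constant}

The one-point constant is simpler, because it depends only on the range of $\nu$ over each ball. We describe that range by the argument used for interval data, which goes back to \citet{OP}. Put
\[
\nu^\pm(t):=\inf\{g_0(x)\pm tw_0(x): x\in X,\ g_\alpha(x)\pm tw_\alpha(x)\le0\ \ \forall\alpha\in I\}.
\]

\begin{theorem}[Exact one-point constant]\label{thm:onepoint}
For $0<\epsilon\le\epsilon^*$,
\[
\Clm(\epsilon)=\sup_{0<t<\epsilon}\frac{\max\{\nu^+(t)-\nu(\bU),\ \nu(\bU)-\nu^-(t)\}}{t}.
\]
\end{theorem}

\begin{proof}
If $\dd(\bV,\bU)=t$, then $\nu^-(t)\le\nu(\bV)\le\nu^+(t)$ by \eqref{eq:support}. This proves ``$\le$''. The family $(U_\alpha+tB_\alpha)_{\alpha\in I_0}$ has value $\nu^+(t)$. If $x$ is feasible in the definition of $\nu^-(t)$, the family $(U_\alpha-tp_\alpha^x)_{\alpha\in I_0}$ has value at most $g_0(x)-tw_0(x)$. These families lie within distance $t$ of $\bU$, which proves ``$\ge$''.
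\end{proof}

\section{Lipschitz and calmness moduli}\label{sec:moduli}

In this section $\epsilon^*>0$, and all constraints have the same shape, so that $w_\alpha=w$ for $\alpha\in I$. The shape $B_0$ is arbitrary. Let $D:=\{y\in X:g(y)<\infty\}$. By \eqref{eq:support}, this set is unchanged when $g$ is replaced by $g^{\bV}$ with $\bV\in\mathcal N_{\epsilon^*}$. For such $\bV$, define the multiplier set
\[
\Lambda(\bV):=\{\mu\ge0: g_0^{\bV}(y)+\mu g^{\bV}(y)\ge\nu(\bV)\ \ \forall y\in D\}.
\]
For a finite linear program, it is the set of $\ell_1$-norms of the optimal dual solutions. Put $\theta(x,\mu):=w_0(x)+\mu w(x)$. The next lemma collects standard facts of Lagrangian sensitivity analysis in the form that we need.

\begin{lemma}[Multipliers]\label{lem:mult}
Let $\bV,\bW,\bV^k\in\mathcal N_{\epsilon^*}$.
\begin{enumerate}
\item $\Lambda(\bV)$ is a non-empty compact interval.
\item If $\mu\in\Lambda(\bV)$ and $x\in\Fopt(\bW)$, then $\nu(\bV)-\nu(\bW)\le\theta(x,\mu)\,\dd(\bV,\bW)$.
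\item If $\dd(\bV^k,\bU)\to0$, $x_k\in\Fopt(\bV^k)$ and $\mu_k\in\Lambda(\bV^k)$, then $(x_k,\mu_k)$ is bounded and its cluster points lie in $\Fopt(\bU)\times\Lambda(\bU)$.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item The function $\varphi(s):=\inf\{g_0^{\bV}(y):y\in D,\ g^{\bV}(y)+s\le0\}$ is convex and non-decreasing. It is finite near $0$, because adding a small multiple of $e$ to the constraints keeps $\bV$ in $\mathcal N_{\epsilon^*}$. Let $\mu\ge0$ be a subgradient at $0$. For $y\in D$,
\[
g_0^{\bV}(y)\ge\varphi(-g^{\bV}(y))\ge\nu(\bV)-\mu g^{\bV}(y),
\]
so $\mu\in\Lambda(\bV)$. The set $\Lambda(\bV)$ is closed and convex. If $\dd(\bV,\bU)\le t<\epsilon^*$, taking $y=x^0$ from Lemma \ref{lem:bounds} bounds it by $(\gamma-m)/\rho$.
\item Take $y=x$ in the definition of $\Lambda(\bV)$ and use \eqref{eq:support}.
\item Boundedness follows from Lemma \ref{lem:bounds} and the bound in part 1. By Theorem \ref{thm:main}, $\nu(\bV^k)\to\nu(\bU)$. Using \eqref{eq:support}, pass to the limit in $g_\alpha^{\bV^k}(x_k)\le0$ for each $\alpha\in I$, in $g_0^{\bV^k}(x_k)=\nu(\bV^k)$, and in the inequality that defines $\Lambda(\bV^k)$ for each $y\in D$.\qedhere
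\end{enumerate}
\end{proof}

\begin{theorem}[Exact moduli]\label{thm:moduli}
Write $S:=\Fopt(\bU)$ and $\Lambda(\bU)=[\underline\mu,\overline\mu]$. Then
\[
\mathrm{lip}\,\nu(\bU)=\max_{x\in S}\theta(x,\overline\mu),\qquad
\mathrm{clm}\,\nu(\bU)=\max\Bigl\{\min_{x\in S}\theta(x,\overline\mu),\ \max_{x\in S}\theta(x,\underline\mu)\Bigr\}.
\]
In the Euclidean setting, $\theta(x,\mu)=\mu\sqrt{1+\|x\|^2}$.
\end{theorem}

\begin{proof}
Below, $s>0$ is small.
\begin{enumerate}
\item \emph{Upper bound for the Lipschitz modulus.} Apply parts 2 and 3 of Lemma \ref{lem:mult} to any two sequences of families that converge to $\bU$, and note that $\theta$ is continuous and non-decreasing in $\mu$.

\item \emph{Lower bound for the Lipschitz modulus.} Let $x\in S$. Define $\bV$ and $\bW$ as in Step 5 of the proof of Theorem \ref{thm:main}, with $\bY=\bU$. Then $\nu(\bW)\le\nu(\bU)-sw_0(x)$. A feasible point $y$ of $\RO(\bV)$ has $g(y)\le-sw(x)$, so $g_0(y)\ge\nu(\bU)+s\overline\mu w(x)$. Thus $\nu(\bV)-\nu(\bW)\ge s\theta(x,\overline\mu)$, while $\dd(\bV,\bW)\le s$ and both families tend to $\bU$ as $s\downarrow0$.

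\item \emph{Upper bound for the calmness modulus.} Let $\bV^k$, $x_k$ and $\mu_k$ be as in part 3 of Lemma \ref{lem:mult}, with $\bV^k\ne\bU$. By part 2, every $x\in S$ satisfies
\[
-\theta(x_k,\underline\mu)\le\frac{\nu(\bV^k)-\nu(\bU)}{\dd(\bV^k,\bU)}\le\theta(x,\mu_k).
\]
Choose $x$ to minimize $\theta(\cdot,\overline\mu)$ over $S$, and apply part 3.

\item \emph{Lower bound for the calmness modulus.} Let $V^s_\alpha:=U_\alpha+sB_\alpha$ for $\alpha\in I_0$, and let $x_s\in\Fopt(\bV^s)$. Then $g(x_s)\le-sw(x_s)$, so
\[
\nu(\bV^s)=g_0(x_s)+sw_0(x_s)\ge\nu(\bU)+s\theta(x_s,\overline\mu).
\]
Next, fix $x\in S$, let $W_\alpha^s:=U_\alpha-sp_\alpha^x$ for $\alpha\in I_0$, and let $\mu_s\in\Lambda(\bW^s)$. Then
\[
\nu(\bW^s)\le g_0^{\bW^s}(x)+\mu_sg^{\bW^s}(x)\le\nu(\bU)-s\theta(x,\mu_s).
\]
Both families lie within distance $s$ of $\bU$. By part 3 of Lemma \ref{lem:mult}, as $s\downarrow0$ we have $\liminf\theta(x_s,\overline\mu)\ge\min_S\theta(\cdot,\overline\mu)$ and $\liminf\theta(x,\mu_s)\ge\theta(x,\underline\mu)$.\qedhere
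\end{enumerate}
\end{proof}

\begin{example}[The two moduli can be far apart]
In the Euclidean setting, minimize $x_1$ subject to $x_1\ge0$, $Nx_1\ge0$ and $0\le x_2\le N$, where $N\ge1$. Then $S=\{0\}\times[0,N]$ and $\Lambda(\bU)=[1/N,1]$. The Lipschitz modulus is $\sqrt{1+N^2}$, while the calmness modulus is $\sqrt{1+N^2}/N\le\sqrt2$.
\end{example}

\begin{remark}
Problem \eqref{eq:euclid} is not convex, and even its limit as $\epsilon\downarrow0$ is hard to compute in general. Minimize $x_1$ subject to $x_1\ge0$ and the facet inequalities of a full-dimensional polytope $G$ in the remaining variables. Then $\Lambda(\bU)=\{1\}$ and $(\mathrm{lip}\,\nu(\bU))^2=1+\max_{z\in G}\|z\|^2$. Maximizing the Euclidean norm over a polytope is NP-hard (\citet{BGKL}). Theorem \ref{thm:growth} gives upper bounds in closed form.
\end{remark}

\section{Behavior at the critical radius}\label{sec:critical}

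\subsection{Maximality of the radius and necessity of the hypotheses}

The equivalence below is a robust counterpart of the characterization of stable linear programs by \citet{Rob}.

\begin{theorem}[Maximal radius]\label{thm:radius}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $B_0$ contains a neighborhood of the origin in $\R^n\times\{0\}$;
\item[(b)] the setting is Euclidean, $c\ne0$, and the coefficient vectors are bounded.
\end{enumerate}
Then, for $\epsilon>0$, the optimal value is finite on $\mathcal N_\epsilon$ if and only if $\epsilon\le\epsilon^*$. Consequently, the following are equivalent:
\begin{enumerate}
\item $\nu$ is finite near $\bU$.
\item $\nu$ is finite and Lipschitz continuous near $\bU$.
\item The two hypotheses of Theorem \ref{thm:main} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:positive} and Theorem \ref{thm:main}, it suffices to find a family in $\mathcal N_\epsilon$ with infinite value when $\epsilon>\epsilon^*$.
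\begin{enumerate}
\item \emph{The case $\epsilon>\epsilon_p$.} Choose $t$ with $\max\{0,\epsilon_p\}<t<\epsilon$. The family $(U_\alpha+tB_\alpha)_{\alpha\in I_0}$ is infeasible by the definition of $\epsilon_p$.

\item \emph{The case $\epsilon>\epsilon_d$.} Choose $0\le t_0<t<\epsilon$ and a unit vector $h\in X^\infty$ with $g_\alpha^\infty(h)\le t_0w_\alpha^\infty(h)$ for all $\alpha\in I_0$. We arrange that
\[
g_0^\infty(h)<tw_0^\infty(h),\qquad g_\alpha^\infty(h)\le tw_\alpha^\infty(h)\quad(\alpha\in I).
\]
Under (a) this already holds, because $w_0^\infty(h)>0$. Under (b), replace $h$ by $h':=h-\delta c$ with $\delta>0$ small. Then $\langle c,h'\rangle<0$, and for all $\alpha\in I$ we have $g_\alpha^\infty(h')\le t_0+\delta\|c\|\sup\|a\|\le t\|h'\|$.

Now choose $p_\alpha\in B_\alpha$ with $p_\alpha^\infty(h)=w_\alpha^\infty(h)$, and put $V_\alpha:=U_\alpha-tp_\alpha$. In $\RO(\bV)$, moving in the direction $h$ preserves feasibility and drives the cost to $-\infty$. Hence $\RO(\bV)$ is infeasible or unbounded.\qedhere
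\end{enumerate}
\end{proof}

\begin{remark}
Boundedness cannot be omitted from (b). Minimize $x_1$ over $\R^2$ subject to $kx_1\ge-1$ for $k=1,2,\dots$. For every family in $\mathcal N_1$, the origin is feasible, and each feasible $x$ satisfies $kx_1\ge-1-\omega(x)$ for all $k$, so that $x_1\ge0$. Thus $\nu=0$ on $\mathcal N_1$, although $\Fopt(\bU)$ is a line.
\end{remark}

\subsection{Growth of the best constants}

The bounds below follow the method of \citet{Ren}, who obtained a cubic estimate for conic programs. We include the proof because the cost is fixed here, so $\epsilon_d$ can exceed the usual distance to dual infeasibility. The exact formulas then show that the exponents cannot be lowered, even for one fixed problem.

\begin{theorem}[Rates of blow-up]\label{thm:growth}
In the Euclidean setting, suppose that $c\ne0$ and that $M:=\sup\{\|u\|:u\in U_\alpha,\ \alpha\in I\}$ is finite. Let $0<\epsilon<\epsilon^*$, and let $S$ and $\underline\mu$ be as in Theorem \ref{thm:moduli}. Then
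\begin{align*}
\Lip(\epsilon)&\le\frac{4\|c\|(M+\epsilon)^2}{(\epsilon_p-\epsilon)(\epsilon_d-\epsilon)(\epsilon^*-\epsilon)},\\
\Clm(\epsilon)&\le\max\left\{\frac{\sqrt{\|c\|^2+\nu(\bU)^2}}{\epsilon_p-\epsilon}\,\min_{x\in S}\omega(x),\ \ \underline\mu\Bigl(1+\frac{|\nu(\bU)|}{\|c\|}\Bigr)\frac{M+\epsilon_d}{\epsilon_d-\epsilon}\right\}.
\end{align*}
There is a linear program with two variables and four constraints for which $\epsilon^*=1$ and
\[
\Lip(\epsilon)\ge\tfrac12(1-\epsilon)^{-3},\qquad\Clm(\epsilon)\ge(1-\epsilon)^{-1}\qquad\text{for }\tfrac12<\epsilon<1 .
\]
\end{theorem}

\begin{proof}
Put $P:=(M+\epsilon)/(\epsilon_p-\epsilon)$ and $Q:=(M+\epsilon)/(\epsilon_d-\epsilon)$. Since $\epsilon_p,\epsilon_d\le M$, we have $P,Q\ge1$. Let $\bV,\bW\in\mathcal N_\epsilon$, $\mu\in\Lambda(\bV)$ and $x\in\Fopt(\bW)$.
\begin{enumerate}
\item \emph{Bound the multiplier.} For $\epsilon<r<\epsilon_p$, choose $y$ with $g(y)\le-r\omega(y)$. Then $g^{\bV}(y)\le-(r-\epsilon)\omega(y)$, so
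\[
\mu(r-\epsilon)\omega(y)\le\langle c,y\rangle-\nu(\bV)\le\sqrt{\|c\|^2+\nu(\bV)_-^2}\ \omega(y).
\]
Letting $r\uparrow\epsilon_p$ gives
\begin{equation}\label{eq:mu}
\mu\le\frac{\sqrt{\|c\|^2+\nu(\bV)_-^2}}{\epsilon_p-\epsilon}.
\end{equation}
Also $\nu(\bV)\le\mu g^{\bV}(0)\le\mu(M+\epsilon)$. With \eqref{eq:mu}, this shows that $\nu\le\|c\|P$ on $\mathcal N_\epsilon$.

\item \emph{Bound the solution.} Put $z:=\nu(\bW)_+/\|c\|$ and $h:=x-zc/\|c\|$, so that $\langle c,h\rangle\le0$. Each nominal constraint $(a,b)$ satisfies $b-\langle a,x\rangle\le\epsilon\omega(x)\le\epsilon(1+z+\|h\|)$. Hence
\[
-\langle a,h\rangle\le(M+\epsilon)(1+z)+\epsilon\|h\|.
\]
By the definition of $\epsilon_d$, the supremum of the left-hand side over the coefficient vectors is at least $\epsilon_d\|h\|$. Therefore
\begin{equation}\label{eq:x}
\|x\|\le z+Q(1+z),\qquad\omega(x)\le(1+z)(1+Q).
\end{equation}

\item \emph{The two-point bound.} Assume that $\nu(\bV)\ge\nu(\bW)$. By Lemma \ref{lem:mult}, it suffices to bound $\mu\omega(x)$. If $\nu(\bW)\ge0$, then $\mu\le\|c\|/(\epsilon_p-\epsilon)$ and $\omega(x)\le(1+P)(1+Q)\le4PQ$. If $\nu(\bW)<0$, then $\|x\|\le Q$ and $\nu(\bV)_-\le\nu(\bW)_-\le\|c\|Q$, so $\mu\omega(x)\le\|c\|(1+Q^2)/(\epsilon_p-\epsilon)$. In both cases $\mu\omega(x)\le4\|c\|Q\max\{P,Q\}/(\epsilon_p-\epsilon)$, which is the stated bound.

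\item \emph{The one-point bound.} To bound an increase of the value, take $\bW=\bU$, choose $x\in S$ of least norm, and use \eqref{eq:mu} with $\nu(\bV)_-\le|\nu(\bU)|$. To bound a decrease, take $\bV=\bU$ and $\mu=\underline\mu$, and use \eqref{eq:x} with $z\le|\nu(\bU)|/\|c\|$.

\item \emph{The example.} Let $c:=(-1,0)$, and take the four singletons $(a,b)=((0,\pm1),-1)$ and $((-1,\pm1),-1)$. Then
\[
g(x)=(x_1)_++|x_2|-1,\qquad\nu(\bU)=-1,\qquad\epsilon_p=1,
\]
and $\epsilon_d=\min\{h_1+|h_2|:h_1\ge0,\ \|h\|=1\}=1$. Let $\delta:=1-\epsilon\in(0,\frac12)$. In \eqref{eq:euclid}, use the first two constraints and
\[
x:=(1/\delta,0),\qquad a_\pm:=(-2\delta^2,\pm1),\qquad\lambda_\pm:=1/(4\delta^2).
\]
We have $g(x)=\epsilon/\delta<\epsilon\omega(x)$ and $\lambda_+a_++\lambda_-a_-=c$. The distance from $(a_\pm,\langle a_\pm,x\rangle)$ to $((0,\pm1),-1)$ is at most $2\delta^2+1-2\delta<\epsilon$. So this point is feasible, and its objective exceeds $1/(2\delta^3)$.

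Finally, for $0<t<1$ the point $(1/(1-t),0)$ satisfies $g\le t\omega$. Hence $\nu(\bU)-\nu^-(t)\ge t/(1-t)$, and Theorem \ref{thm:onepoint} gives $\Clm(\epsilon)\ge1/\delta$.\qedhere
\end{enumerate}
\end{proof}

In this example $r_2=1/\sqrt2$, so the inequality $\epsilon_{\CM}\le\epsilon^*$ can be strict for every choice of $\rho$.

\section{Conclusion}

We determined the best one-point and two-point Lipschitz constants of the optimal value of a robust LSIO problem on every ball up to the critical radius, and computed their limits as the ball shrinks. For bounded data and a non-zero cost, the constant, the radius and the hypotheses in the resulting form of the theorem of \citet{CM} are all optimal. Two cases are not settled here: the best two-point constant when the right-hand sides are frozen, and the behavior beyond $\epsilon^*$ when neither condition of Theorem \ref{thm:radius} holds.

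\appendix

\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}

Regard $\widetilde\bU$ as a family of singletons in the Euclidean setting, and mark the quantities attached to it with a tilde. Its constraints are those of $\bU$ together with $(0_n,-\rho)$, so $\tilde\epsilon_p\le\epsilon_p$ and $\tilde\epsilon_d=\epsilon_d$. We may assume that $r_1,r_2>0$.

\begin{enumerate}
\item \emph{$\tilde\epsilon_p\ge r_1$.} Let $z=(z_a,z_b)$ be the point of the closure of $H$ nearest to $0$. Then $\|z\|=r_1$ and $\langle u,z\rangle\ge r_1^2$ for all $u\in H$. Since $-e$ is a recession direction of $H$, we have $z_b\le0$. If $z_b<0$, the point $x:=z_a/|z_b|$ satisfies $-u(x)=\langle u,z\rangle/|z_b|\ge r_1\omega(x)$ for all $u\in E$. If $z_b=0$, take a feasible point $y$ and put $x_s:=y+sz_a$. Then $-u(x_s)\ge sr_1^2$ for all $u\in E$, and $\omega(x_s)/s\to r_1$ as $s\to\infty$.

\item \emph{$\tilde\epsilon_d\ge r_2$.} Let $\|h\|=1$ and $\langle c,h\rangle\le0$. The supremum of $\langle\cdot,-h\rangle$ over $Z^-$ is at least $r_2$. Its value at $-c$ is non-positive, so $\sup_{u\in E}u^\infty(h)\ge r_2$. Together with Step 1, this gives $\epsilon_{\CM}\le\tilde\epsilon^*\le\epsilon^*$.

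\item \emph{$\Lip(\epsilon)\le L_{\CM}(\epsilon)$.} Given a $(t,\eta)$-certificate for $\bU$, assign each $u_\alpha$ with $\alpha\in J$ to an index $(\alpha,u)$ with $u\in U_\alpha$ and $\|u-u_\alpha\|\le t$. The constraint $(0_n,-\rho)$ satisfies \eqref{C1} at every point, so we obtain a certificate for $\widetilde\bU$ with the same weight. Hence $K(t)\le\widetilde K(t)$. By the singleton case of Theorem \ref{thm:main}, $\sup_{t<\epsilon}\widetilde K(t)$ is the best two-point constant for the LSIO problems at distance less than $\epsilon$ from $\widetilde\bU$. By Theorem \ref{thm:CM}, it is at most $L_{\CM}(\epsilon)$.\hfill$\square$
\end{enumerate}

\section{Summary of Notation}

\begin{center}
\begin{tabular}{l|l}
\textbf{Notation}&\textbf{Meaning}\\\hline
$u(x)$, $u^\infty(h)$&$b-\langle a,x\rangle$ and $-\langle a,h\rangle$, for $u=(a,b)$\\
$\omega(x)$&$\sqrt{1+\|x\|^2}$\\
$g_0$, $g_\alpha$, $g$&worst-case cost, violation of constraint $\alpha$, overall violation\\
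$B_\alpha$, $w_\alpha(x)$, $p_\alpha^x$&shape, maximum of $p(x)$ over it, and a maximizer\\
$\dd$, $\mathcal N_\epsilon$&distance between families, open ball about $\bU$\\
$\Lip(\epsilon)$, $\Clm(\epsilon)$&best two-point and one-point constants on $\mathcal N_\epsilon$\\
$\epsilon_p$, $\epsilon_d$, $\epsilon^*$&primal, dual and critical radii\\
$K(t)$&limiting supremum of the weights of certificates\\
$\Lambda(\bU)=[\underline\mu,\overline\mu]$&nominal multiplier set\\
$L_{\CM}(\epsilon)$, $\epsilon_{\CM}$&constant and radius of \citet{CM}
\end{tabular}
\end{center}

\end{document}
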